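# One Conflicting Label Suffices: A Dichotomy for SGD after Zero Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Once it has fit the training data, stochastic gradient descent (SGD) with a small learning rate drifts along the manifold of minimizers. Li, Wang and Arora (2022) computed this drift, and much later work has sought the regularizer that it minimizes for a given architecture. We determine how far the architecture restricts the drift, for the square loss and every real-analytic network whose first layer is fully connected and of full rank. There are two cases. If the network computes a single-index function, interpolation leaves its predictions on the span of the data a bounded number of degrees of freedom. In every other case the drift is unrestricted. Given the network, a dataset that it interpolates regularly, and enough spare input dimensions, one can add correctly labelled examples and *one* input with two conflicting labels so that the test predictions of plain SGD follow any prescribed smooth flow, to any accuracy and for any given time. Both the architecture and the weights are given in advance. If the weights are identifiable, the vector field itself is approximated, so limit cycles and strange attractors persist for all time. For the Lorenz attractor, 48 spare input dimensions suffice. We also show that, for almost every dataset with no more examples than input dimensions, the drift of such a network is a gradient field exactly when all labels have the same variance.

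## 1 Introduction

An overparametrized network can fit its training data in many ways, and the optimizer decides which one is returned. We consider SGD on the square loss,

$$x_\eta(t+1)=x_\eta(t)-\eta\,\big(f(z_{i_t};x_\eta(t))-\tilde y_t\big)\,\nabla_x f(z_{i_t};x_\eta(t)). \tag{1}$$

Here $\eta$ is the learning rate and $(z_{i_t},\tilde y_t)$ is a uniformly sampled training example, possibly with fresh noise added to its label.

Li, Wang and Arora (2022), building on Katzenberger (1991), showed that on the time scale $\eta^{-2}$ the iterates follow a limiting dynamics on the manifold of minimizers. For uniform label noise this is the gradient flow of $\operatorname{tr}\nabla^2L$. They used it to prove sparse recovery in an overparametrized linear model. This suggests a program: find, for each architecture, the quantity that the limiting dynamics decreases, and deduce generalization from it.

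Some restriction on the model is needed. Damian, Ma and Lee (2021) observed cycling in a hand-built example, and Li, Wang and Arora proved it for their *$k$-phase motor*. In both, the model is designed for the purpose. These examples leave open the question that matters for the program:

> *Given a network, which motions along the minimizers does its architecture rule out?*

We answer this for analytic networks with a fully connected first layer. Unless the network is a single-index model, its architecture rules out none.

### 1.1 Intuitive explanation of the effect of one label

Noise in one label shakes the residual of that example. The tangent kernel passes the fluctuation on to the other examples. The resulting average force on the parameters is a one-form $\omega$ on the manifold of minimizers.

If all labels are equally noisy, $\omega$ is exact, and its potential is the implicit regularizer. If one label is noisier than the rest, it acts like a hot reservoir, and $\omega$ can do work around a closed loop. One might expect a single example to drive only a single rotation. In fact it can drive arbitrarily many, one for each chain of two clean examples attached to it.

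### 1.2 Our Approach: Separating the Force from the Geometry

Every training example constrains the manifold of minimizers, but only examples with large gradients contribute to the force. We therefore use two groups of examples.

A few *core* examples with large gradients produce a fixed one-form $\Omega$ in their preactivations, with $d\Omega$ nondegenerate. Up to scaling and a small error, every one-form in $k$ variables is a pullback of such an $\Omega$ by a suitable map. The remaining examples have small gradients and act as a mechanical linkage, forcing the core preactivations to follow that map. Both steps need only one property of the network: some level set is curved.

The **main contributions** are as follows.

1. In Section 4 we prove the dichotomy (Theorem 4.2). It covers arbitrary depth, analytic activations, attention and regularized normalization layers. It holds at every parameter with a full-rank first layer, such as a random initialization.
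2. For identifiable parameters we approximate the target vector field in $C^r$ on an invariant set (Theorem 4.3). For polynomial fields at small amplitude, the number of added examples is explicit and independent of the accuracy.
3. In Section 5 we treat typical data. For almost every dataset with $n\le d$, the drift is a gradient field if and only if the label variances are equal (Theorem 5.2).

## 2 Related Works

**Implicit regularizers of SGD.** Blanc et al. (2020), Damian et al. (2021) and Li, Wang and Arora (2022) identified sharpness as the regularizer for label noise. Shalova et al. (2024) treated other kinds of injected noise. The sharpness flow has since been solved for some two-layer networks (Gatmiry et al., 2024) and for matrix sensing (Stéphanovitch and Stromme, 2026). For non-uniform noise, a proposed regularizer is the trace of the gradient covariance (Smith et al., 2021; Xu et al., 2026). Equation (4) below gives the term that this omits under sampling with replacement. Theorem 4.2 shows that the omission can change the dynamics completely.

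**Negative results and cycling.** The closest earlier results are the two cycling examples mentioned above. Chaudhari and Soatto (2018) argued for closed loops using a stationary diffusion model. Dauber et al. (2020) and Vardi and Shamir (2021) ruled out implicit regularizers in particular convex problems and ReLU models. These works do not classify the networks in which the slow drift is unrestricted.

**Universality.** Abbe and Sandon (2020) design a network on which SGD emulates a given algorithm. Chatziafratis et al. (2019) encode computations in an ordered sequence of examples. Here the network is given, sampling is independent, and $\eta\to0$. Our proof borrows three ideas:

- Constraints can compute functions. This is classical for linkages (Kapovich and Millson, 2002) and was used for training sets by Abrahamsen et al. (2021).
- Flows can be embedded by pulling back a one-form, as in Tao (2017). Our Lemma 4.6 is a first-order version of Darboux's theorem.
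- Ridge functions with small weights approximate polynomials (Pinkus, 1999).

## 3 Notation and Preliminaries

A dataset is a finite list of input–label pairs. Let $z_1,\dots,z_n$ be its distinct inputs, $p_i$ the frequency of $z_i$, and $y_i$ its mean label. At each step we may add independent noise $\pm\sqrt c$ to the label; $c=0$ is plain SGD. Let $c_i$ be the total variance of the label seen with $z_i$. An input listed once has $c_i=c$. An input listed twice, with labels $y_i\pm\delta$, has $c_i=c+\delta^2$.

Put $f_i=f(z_i;\cdot)$ and $L=\frac12\sum_ip_i(f_i-y_i)^2$, which is the training loss up to a constant. We write $B$ for the closed unit ball of $\mathbb R^k$.

### 3.1 Manifold of regular interpolants

A point $x$ is a *regular interpolant* if $L(x)=0$ and the vectors $\nabla f_i(x)$ are linearly independent. These points form a manifold $\Gamma$. Let $\Pi$ be the orthogonal projection onto its tangent space, and let $J_i=\sqrt{p_i}\,\nabla f_i$. On $\Gamma$ the Hessian and the noise covariance are

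$$H=\sum_iJ_iJ_i^\top,\qquad \Sigma=\sum_ic_iJ_iJ_i^\top .$$

Let $X$ be the symmetric solution of $HX+XH=\Sigma$ supported on the span of the $J_i$. Define

$$V=-\tfrac12\,\Pi\,\partial^2(\nabla L)[X]. \tag{2}$$

**Theorem 3.1** (Li, Wang and Arora, 2022, Theorems 4.6 and B.9). *Let $x(t)$ solve $\dot x=V(x)$ in $\Gamma$ on $[0,T]$, and start (1) at $x(0)$. Then $\sup_{t\le T}|x_\eta(\lfloor t/\eta^2\rfloor)-x(t)|\to0$ in probability as $\eta\to0$.*

Their assumptions hold here. The Hessian has rank $n$ on $\Gamma$. Locally $|\nabla L|^2\ge\mathrm{const}\cdot L$, so gradient flow started near $\Gamma$ converges to $\Gamma$. The other terms of their limiting equation vanish because the noise is normal to $\Gamma$. We call $\dot x=V(x)$ the *slow flow*.

### 3.2 The drift as a one-form

Let $J_1,\dots,J_n$ now be any linearly independent vectors that depend smoothly on a point of a manifold. Let $K$ be their Gram matrix and $C=\operatorname{diag}(c_i)$. Define $S$, $M$ and a one-form by

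$$KS+SK=C,\qquad M=KS,\qquad \omega[J]=-\sum_{i,l}M_{il}\langle dJ_i,J_l\rangle . \tag{3}$$

Note that $M+M^\top=C$ and $\omega[sJ]=s^2\omega[J]$ for a constant $s\neq0$.

**Lemma 3.2.** *We have $\omega[J]=-\frac12\operatorname{tr}(X\,dH)$. For $J_i=\sqrt{p_i}\nabla f_i$ and $v$ tangent to $\Gamma$, we have $\langle V,v\rangle=\omega[J](v)$. Consequently*

$$V=-\frac14\operatorname{grad}_\Gamma\operatorname{tr}\Sigma+\frac12\sum_{i<l}(M_{il}-M_{li})\,\Pi\,[J_i,J_l], \tag{4}$$

*where $[J_i,J_l]=(\partial J_l)J_i-(\partial J_i)J_l$ is the Lie bracket.*

**Lemma 3.3** (Small gradients exert no force). *Let $J_1,\dots,J_n$ also depend smoothly on a parameter $t$ near $0$, and let them be independent at $t=0$. Fix $I\subset\{1,\dots,n\}$. As $t\to0$,*

$$\omega\big[(J_i)_{i\in I},(tJ_i)_{i\notin I}\big]\longrightarrow\omega\big[(J_i|_{t=0})_{i\in I}\big]$$

*with all derivatives, uniformly on compact sets.*

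Both lemmas are proved in Appendix A.

### 3.3 Networks

**Assumption 3.4.** The model is $f(z;x)=g(Wz;\varphi)$, where $x=(W,\varphi)\in\mathbb R^{m\times d}\times\mathbb R^\nu$ and $g$ is real analytic on $\mathbb R^m\times\mathbb R^\nu$. All of $x$ is trained.

The *head* $g$ comprises the biases and everything after the first linear layer. We call $g(\cdot\,;\varphi)$ *single-index* if it has the form $h\mapsto\psi(\langle\beta,h\rangle)$. Equivalently, its gradients span a space of dimension at most one.

## 4 A Dichotomy for the Slow Flow

### 4.1 Main Result

A *target field* is a smooth map $F:\mathbb R^k\to\mathbb R^k$ with $\langle F(u),u\rangle<0$ on $\partial B$. We write $\phi^F_t$ for its flow. Any smooth dynamics on a compact set can be put in this form by rescaling and modifying the field outside that set.

Given $x^*\in\Gamma$, test inputs $z^*_1,\dots,z^*_k$ and a scale $\rho>0$, define

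$$u(x)=\rho^{-1}\big(f(z^*_j;x)-f(z_j^*;x^*)\big)_{j\le k}.$$

We always require the test inputs to lie in the span of the training inputs, since SGD never updates $W$ on the orthogonal complement of that span.

**Definition 4.1.** A dataset *realizes $F$ at $x^*$* with scale $\rho$, accuracy $\varepsilon$ and horizon $T$ if there are test inputs, a number $\lambda>0$ and a closed $k$-dimensional disc $\Delta\subset\Gamma$ containing $x^*$ such that:

1. $u$ maps $\Delta$ diffeomorphically onto $B$;
2. every solution of $\dot x=\lambda V(x)$ with $x(0)\in\Delta$ exists in $\Gamma$ on $[0,T]$ and satisfies $|u(x(t))-\phi_t^F(u(x(0)))|\le\varepsilon$ there.

By Theorem 3.1, the test predictions of SGD then follow $F$ for $\lambda T/\eta^2$ steps, with error at most $2\varepsilon$ and probability tending to one.

**Theorem 4.2** (Dichotomy). *Fix a head $g$, head parameters $\varphi^*$, a noise level $c\ge0$ and $\delta>0$. Write $x^*=(W^*,\varphi^*)$.*

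**(A)** *Suppose $g(\cdot\,;\varphi^*)$ is single-index. For every $d$, every $W^*$, every dataset with $x^*\in\Gamma$ and all test inputs, the map $u|_\Gamma$ has rank at most $\nu$ at $x^*$. Hence no target field with $k>\nu$ is realized.*

**(B)** *Suppose $g(\cdot\,;\varphi^*)$ is not single-index. Then there is $\rho_0>0$ such that, for every $k$, every target field $F$, every $\rho\le\rho_0$ and all $\varepsilon,T>0$, there is an integer $d_0$ with the following property.*

*Let $W^*\in\mathbb R^{m\times d}$ have rank $m$. Let $\mathcal D$ be any dataset, possibly empty, for which $x^*$ is a regular interpolant. Assume that the rows of $W^*$ and the inputs of $\mathcal D$ lie in a subspace $E$ of codimension $d_0$. Then one can add at most $md_0$ inputs to $\mathcal D$ so that the enlarged dataset realizes $F$ at $x^*$ with scale $\rho$, accuracy $\varepsilon$ and horizon $T$. One new input $z_0$ is listed twice, with labels $f(z_0;x^*)\pm\delta$. Every other new input $z$ is listed once, with label $f(z;x^*)$.*

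*If $F$ is a polynomial of degree $\ell$, then for all sufficiently small $\rho$ one can take*

$$d_0=\binom{k+2\ell}{k}+3k+4. \tag{5}$$

The added examples leave $x^*$ a global minimizer, so full-batch gradient descent does not move at all. The whole motion comes from the noise.

In (B) the horizon is finite because the parameters $(W|_E,\varphi)$ may move slowly. This can be prevented when $x^*$ is *identifiable*, by which we mean that the partial derivatives of $f(z;x)$ in $x$, taken at $x^*$, are linearly independent functions of $z$. For $m\ge2$, identifiability implies case (B).

**Theorem 4.3** (All times). *In case (B), fix also an integer $r\ge1$. The integer $d_0$ can be chosen, and (5) remains valid, so that the following holds as well. Suppose the gradients of the examples in $\mathcal D$ span the space of parameters $(W|_E,\varphi)$. Then the enlarged dataset has $\dim\Gamma=k$, the disc $\Delta$ is forward invariant, and*

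$$\|u_*(\lambda V)-F\|_{C^r(B)}\le\varepsilon .$$

*If $x^*$ is identifiable, such a dataset $\mathcal D$, labelled by $f(\cdot\,;x^*)$, exists in every subspace $E$ that contains the rows of $W^*$.*

For example, the network $\sum_ja_j\sigma(\langle w_j,z\rangle)$ is identifiable whenever $\sigma$ is analytic and not a polynomial, all $a_j\neq0$, and the $w_j$ are independent (Appendix D).

The proof of (B) has five steps:

1. Find a curved level curve of the head (Lemma 4.4).
2. Place $2k+3$ core examples on it, so that their force $\Omega$ has nondegenerate differential (Lemma 4.5).
3. Write the target as a pullback of $\Omega$ (Lemma 4.6).
4. Implement the pullback map with clean examples, keeping the head frozen (Lemma 4.7).
5. Unfreeze the head (Appendix C).

In the rest of this section, $g$ stands for $g(\cdot\,;\varphi^*)$. Let $\mathcal S$ be the span of its gradients, and assume $m':=\dim\mathcal S\ge2$. The lemmas are proved in Appendix B.

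### 4.2 The Force of One Label

**Lemma 4.4.** *There are points $\theta_1,\dots,\theta_{m'}$ whose gradients $\beta_a=\nabla g(\theta_a)$ form a basis of $\mathcal S$, with dual basis $n_1,\dots,n_{m'}\in\mathcal S$, and there are a point $\bar h$ and an analytic diffeomorphism $\vartheta$ between intervals around $0$, with the following properties. First, $\vartheta(0)=0$ and $\vartheta^{(j)}(0)\ne0$ for all $j\ge1$. Second, $g$ is constant along*

$$\gamma(q)=\bar h+\vartheta^{-1}(q)\,n_1+q\,n_2 .$$

*Third, $N(q):=\nabla g(\gamma(q))$ satisfies $\langle N(q),n_1\rangle\neq0$, $\langle N(q),n_2\rangle\ne0$ and $N'(0)\ne0$.*

Let $I=\{0,\dots,2k+2\}$, with $c_0=c+\delta^2$ and $c_i=c$ for $i\ge1$. Given independent vectors $(v_i)_{i\in I}$, set $q_0=0$ and define

$$\Omega=\omega\big[(N(q_i)\,v_i^\top)_{i\in I}\big].$$

This is a one-form in $q=(q_1,\dots,q_{2k+2})$, defined near $0$. Matrices carry the Frobenius inner product.

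**Lemma 4.5.** *The vectors $v_i$ can be chosen so that $d\Omega$ is nondegenerate at $q=0$.*

**Lemma 4.6.** *Let $P:\mathbb R^k\to\mathbb R^k$ be a polynomial map of degree at most $\ell$, where $\ell\ge1$. For small $s>0$ there are polynomial maps $q^{(s)}$ of degree at most $2\ell$, from $2B$ into the domain of $\Omega$, such that*

$$s^{-2}(q^{(s)})^*\Omega\longrightarrow\sum_{j}P_j(\xi)\,d\xi_j\quad\text{in }C^r(2B)\text{ as }s\to0 .$$

### 4.3 Clean Examples as a Linkage

The *frozen model* has parameter $Y\in\mathbb R^{m\times d_0}$. Its inputs are pairs $(\theta,y)\in\mathbb R^m\times\mathbb R^{d_0}$, its output is $g(\theta+Yy)$, and the mean label of $(\theta,y)$ is $g(\theta)$. Let $e_1,\dots,e_k$ be the first coordinate vectors of $\mathbb R^{d_0}$.

**Lemma 4.7.** *Let $q$ be a polynomial map of degree at most $2\ell$ from $2B$ into the domain of $\Omega$. Let $d_0$ be given by (5), and let $\varepsilon'>0$. There are a frozen dataset with $m'd_0-k$ inputs, exactly one of them listed twice with conflicting labels, and a smooth map $\xi\mapsto Y(\xi)$ from $2B$ into its regular interpolants, such that:*

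1. *$Y(0)=0$, the columns of $Y(\xi)$ lie in $\mathcal S$, and $\|Y(\xi)-n_1\sum_j\xi_je_j^\top\|_{C^{r+1}(2B)}\le\varepsilon'$;*
2. *a positive multiple of the drift form (3), written in the coordinates $\xi$, is within $\varepsilon'$ of $q^*\Omega$ in $C^r(2B)$;*
3. *the span of the inputs contains $(\theta_1,0)$ and every $(0,e_j)$.*

## 5 Implications and Examples

**Cycles and chaos.** Every dynamical behavior that survives small $C^r$ perturbations occurs in every identifiable network with $m\ge2$, a full-rank first layer and enough input dimensions.

**Corollary 5.1.** *Let $x^*$ be identifiable, with $m\ge2$ and $\operatorname{rank}W^*=m$. Consider plain SGD on datasets labelled by $f(\cdot\,;x^*)$, apart from one conflicting pair.*

1. *Suppose $d$ is large enough in terms of $g$ and $\varphi^*$. For some such dataset, the slow flow started at $x^*$ converges to a periodic orbit. Along this orbit, the distance of two test predictions from those of $x^*$ oscillates between less than $0.01\rho_0$ and more than $0.49\rho_0$.*
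2. *If $d\ge m+48$, then for some such dataset the slow flow has a Lorenz attractor.*

A function that never increases along the slow flow is constant on a periodic orbit. So in the first case no such function, even one that depends on the data, distinguishes the almost correct predictors on the orbit from the incorrect ones.

**Two cases with a regularizer.** By (4), the slow flow is the gradient flow of $\frac14\operatorname{tr}\Sigma$ in two situations.

- All $c_i$ are equal. Then $M$ is a multiple of the identity, and we recover the label noise flow of Li, Wang and Arora. In Theorem 4.2, $\delta^2/c$ can be arbitrarily small, so equality cannot be relaxed to near equality.
- The brackets $[J_i,J_l]$ lie in the span of the $J_i$. This covers linear models with a commuting parametrization in the sense of Li, Wang, Lee and Arora (2022), including $\langle z,w_+^{\odot2}-w_-^{\odot2}\rangle$. The fully connected first layer in Assumption 3.4 therefore cannot be dropped.

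**Typical data.** The datasets in Theorem 4.2 are designed. The absence of a potential requires no design.

**Theorem 5.2.** *Suppose $g(\cdot\,;\varphi)$ is not single-index for at least one $\varphi$. Fix $2\le n\le d$, the frequencies $p_i$ and the variances $c_i$. If the $c_i$ are equal, $V$ is a gradient field on $\Gamma$ for all data. Otherwise, for Lebesgue-almost all $(z_i,y_i)_{i\le n}$, there is no nonempty open subset of $\Gamma$ on which $V$ is a gradient for the induced Euclidean metric.*

The proofs for this section are in Appendix D.

## 6 Conclusion and Future Work

For analytic networks with a fully connected first layer, one curved level set and one conflicting label make the slow flow of SGD universal. A general description of this flow by a regularizer must therefore use assumptions on the data or on the noise.

Our datasets depend on the network and contain inputs of very different norms. We take $\eta\to0$ after fixing the data and give no bound on how small $\eta$ must be. It would be useful to find natural conditions on the input distribution under which the bracket term in (4) is small. ReLU networks are not covered, since their level sets in the preactivations are piecewise flat. Whether they satisfy a similar dichotomy is left open.

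## References

- E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- M. Abrahamsen, L. Kleist and T. Miltzow. Training neural networks is $\exists\mathbb R$-complete. NeurIPS, 2021.
- G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. COLT, 2019.
- P. Chaudhari and S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. ICLR, 2018.
- A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- A. Dauber, M. Feder, T. Koren and R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. NeurIPS, 2020.
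- K. Gatmiry, Z. Li, S. J. Reddi and S. Jegelka. Simplicity bias via global convergence of sharpness minimization. ICML, 2024.
- M. Kapovich and J. J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology* 41, 2002.
- G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.
- Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022. arXiv:2110.06914.
- Z. Li, T. Wang, J. D. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
- A. Shalova, A. Schlichting and M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.
- S. L. Smith, B. Dherin, D. G. T. Barrett and S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.
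- A. Stéphanovitch and A. Stromme. Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.
- T. Tao. On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14, 2017.
- W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.* 2, 2002.
- G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.
- Y. Xu, P. Beneventano, I. Chuang and L. Ziyin. Does SGD seek flatness or sharpness? An exactly solvable model. arXiv:2602.05065, 2026.

## A Proofs of Results in Section 3

**Proof of Lemma 3.2.** Let $J$ be the matrix with rows $J_i^\top$. Then $H=J^\top J$, $K=JJ^\top$ and $\Sigma=J^\top CJ$, so $X=J^\top SJ$. Hence

$$\operatorname{tr}(X\,dH)=2\operatorname{tr}(J^\top SK\,dJ)=2\sum_{i,l}M_{il}\langle dJ_i,J_l\rangle .$$

This is the first claim.

On $\Gamma$ we have $\nabla^2L=H$, so these two matrices have the same derivative along a tangent vector $v$. By (2), $\langle V,v\rangle=-\frac12\operatorname{tr}(X\,\partial_vH)=\omega[J](v)$.

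Now split $M$ into its symmetric part $C/2$ and its skew part. The symmetric part contributes $-\frac14\,d\sum_ic_i|J_i|^2=-\frac14\,d\operatorname{tr}\Sigma$. Each $\partial J_i$ is a symmetric matrix, so

$$\langle\partial_vJ_i,J_l\rangle-\langle\partial_vJ_l,J_i\rangle=-\langle v,[J_i,J_l]\rangle .$$

The skew part therefore gives the second term of (4). ∎

**Proof of Lemma 3.3.** Apply Gram–Schmidt to $J_1,\dots,J_n$, taking the indices in $I$ first. This gives an orthonormal frame of their span that is smooth up to $t=0$. In this frame the rescaled family has

$$H=\begin{pmatrix}H_1&0\\0&0\end{pmatrix}+t^2H',\qquad \Sigma=\begin{pmatrix}\Sigma_1&0\\0&0\end{pmatrix}+t^2\Sigma' .$$

By independence, $H_1$ and the lower right block $H'_{22}$ are positive definite.

Divide the lower right block of $HX+XH=\Sigma$ by $t^2$. The resulting linear system for the symmetric matrix $X$ has smooth coefficients. At $t=0$ it reads

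$$H_1X_{11}+X_{11}H_1=\Sigma_1,\qquad H_1X_{12}=0,$$

$$H'_{22}X_{22}+X_{22}H'_{22}+H'_{21}X_{12}+X_{21}H'_{12}=\Sigma'_{22}.$$

This system is triangular and invertible, so $X$ extends smoothly to $t=0$. Hence so does $-\frac12\operatorname{tr}(X\,dH)$, and its value at $t=0$ is $-\sum_{i\in I}\langle XJ_i,dJ_i\rangle$. For $i\in I$, only the block $X_{11}$ contributes to $XJ_i$ at $t=0$. This block solves the Lyapunov equation of the family $(J_i)_{i\in I}$, which proves the claim. ∎

## B Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 4.4

Choose any basis $\beta_a=\nabla g(\theta_a)$ of $\mathcal S$, and put $g_a=\langle\nabla g,n_a\rangle$. Since $g_a(\theta_a)=1$, all the $g_a$ are nonzero on a dense open set $O$. On $O$ define $t_{ab}=n_a/g_a-n_b/g_b$. The vectors $t_{a1}$ span $\mathcal S\cap(\nabla g)^\perp$.

Suppose $\nabla^2g[t_{ab},t_{ab}]=0$ throughout $O$ for all $a,b$. Since $t_{ab}=t_{a1}-t_{b1}$, polarization shows that the bilinear form $\nabla^2g$ vanishes on $\mathcal S\cap(\nabla g)^\perp$. The matrix $\nabla^2 g$ also annihilates $\mathcal S^\perp$. Thus the level sets in $O$ have zero second fundamental form, and are locally hyperplanes. By analyticity, $g$ is constant on each of these entire hyperplanes. Hyperplanes with different values of $g$ are disjoint, hence parallel. So $\nabla g$ lies on a fixed line on an open set, and therefore everywhere. This contradicts $m'\ge2$.

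After relabelling, we thus have $\nabla^2g[t_{12},t_{12}]\ne0$ at some $\bar h\in O$. The equation

$$g(\bar h+pn_1+\vartheta(p)n_2)=g(\bar h)$$

defines an analytic function $\vartheta$ near $0$. Differentiating once and twice gives $\vartheta'(0)\ne0$ and $\vartheta''(0)\ne0$.

A polynomial of degree at least two has no polynomial inverse. Exchanging the indices $1$ and $2$ if necessary, we may therefore assume that $\vartheta$ is not a polynomial. Its derivatives then have countably many zeros in total. Move $\bar h$ slightly along the curve to avoid them all, and shrink the intervals so that the curve stays in $O$.

Finally, $\gamma'(0)$ is a nonzero multiple of $t_{12}$. Hence $\langle N'(0),\gamma'(0)\rangle=\nabla^2g[\gamma'(0),\gamma'(0)]\ne0$. ∎

### B.2 Proof of Lemma 4.5

The matrix $M$ is linear in $C$, and a scalar matrix $C$ contributes an exact form. We may therefore assume that $c_0=1$ and all other $c_i=0$.

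Arrange $I$ as a tree with root $0$, children $i=1,\dots,k+1$, and one grandchild $i'=i+k+1$ below each child. Let the Gram matrix $G$ of the $v_i$ have entries

$$G_{00}=R,\qquad G_{ii}=1,\qquad G_{i'i'}=1/R,\qquad G_{0i}=G_{ii'}=t,$$

and zeros off the diagonal and the tree. We will fix $R$ large and then $t$ small, so that $G$ is positive definite.

Write $K=\operatorname{diag}(\kappa)+tA$, where $\kappa_u=G_{uu}|N(q_u)|^2$. The nonzero entries of the symmetric matrix $A$ are

$$A_{0i}=a_i=\langle N(0),N(q_i)\rangle,\qquad A_{ii'}=b_i=\langle N(q_i),N(q_{i'})\rangle .$$

Since $q_0$ is fixed and $M+M^\top=C$, formula (3) becomes

$$\Omega=t\sum_{i=1}^{k+1}\Big[M_{0i}\,da_i+M_{i'i}\big(\partial_ib_i\,dq_i-\partial_{i'}b_i\,dq_{i'}\big)\Big], \tag{6}$$

where

$$M_{0i}=\kappa_0S_{0i}+t\sum_{l=1}^{k+1}a_lS_{li},\qquad M_{i'i}=\kappa_{i'}S_{ii'}+t\,b_iS_{ii}.$$

The matrix $S$ is analytic in $(t,q)$ near $t=0$. In the expansion $S=\sum_jt^jS^{(j)}$, the only nonzero entry of $S^{(0)}$ is $S^{(0)}_{00}=1/(2\kappa_0)$, and

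$$S^{(j+1)}_{uv}=-\frac{(AS^{(j)}+S^{(j)}A)_{uv}}{\kappa_u+\kappa_v}.$$

Each step moves one index along an edge. So $S^{(j)}_{uv}$ vanishes unless $j-\operatorname{depth}(u)-\operatorname{depth}(v)$ is even and nonnegative.

Fix a branch, and abbreviate $a_i,b_i,\kappa_i,\kappa_{i'},q_i,q_{i'}$ to $a,b,\kappa_1,\kappa_2,q_1,q_2$. The recursion gives

$$S^{(1)}_{0i}=s:=-\frac{a}{2\kappa_0(\kappa_0+\kappa_1)},\qquad S^{(2)}_{ii}=-\frac{as}{\kappa_1},\qquad S^{(2)}_{0i'}=-\frac{bs}{\kappa_0+\kappa_2},$$

$$S^{(3)}_{ii'}=\frac{abs}{\kappa_1+\kappa_2}\Big(\frac1{\kappa_1}+\frac1{\kappa_0+\kappa_2}\Big),\qquad S^{(3)}_{0i}=\frac{b^2s}{(\kappa_0+\kappa_1)(\kappa_0+\kappa_2)}+\cdots .$$

The omitted terms, and the entries $S^{(2)}_{li}$ between children, depend only on the children's variables.

Substitute these into (6). The coefficient of $t^2$ is a sum of forms $\kappa_0s\,da$, each in a single variable, so it is closed. The coefficient of $t^3$ vanishes. The coefficient of $t^4$ is $\Theta_0+\sum_i\Theta(q_i,q_{i'})$, where $\Theta_0$ involves only the children's variables and

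$$\Theta=\frac{1}{2(\kappa_0+\kappa_1)(\kappa_0+\kappa_2)}\left[\frac{a^2b\,(\partial_1b\,dq_1-\partial_2b\,dq_2)}{\kappa_1+\kappa_2}-\frac{ab^2\,da}{\kappa_0+\kappa_1}\right].$$

As $R\to\infty$ we have $\kappa_0\to\infty$ and $\kappa_2\to0$. Hence, in $C^1$ near $0$,

$$4\kappa_0^2\,\Theta\longrightarrow\frac{a^2}{\kappa_1}\big(\partial_1(b^2)\,dq_1-\partial_2(b^2)\,dq_2\big).$$

By Cauchy–Schwarz, $a^2/\kappa_1$ is maximal at $q_1=0$, so its derivative vanishes there. The differential of the limit at $0$ is therefore

$$-2|N|^2\,\partial_1\partial_2(b^2)\,dq_1\wedge dq_2=-4|N|^2\big(\langle N,N'\rangle^2+|N|^2|N'|^2\big)\,dq_1\wedge dq_2,$$

with $N$ and $N'$ evaluated at $0$. This is nonzero by Lemma 4.4.

Fix $R$ so that $d\Theta(0)=\zeta\,dq_1\wedge dq_2$ with $\zeta\ne0$. List the children before the grandchildren. As $t\to0$, the matrix of $t^{-4}d\Omega(0)$ tends to

$$\begin{pmatrix}*&\zeta I_{k+1}\\-\zeta I_{k+1}&0\end{pmatrix},$$

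which is invertible. So $d\Omega(0)$ is nondegenerate for small $t\ne0$. ∎

### B.3 Proof of Lemma 4.6

Since $d\Omega(0)\ne0$, the form $\Omega$ does not vanish identically near $0$. Choose $\bar q$ such that $\Omega_0:=\Omega_{\bar q}\ne0$ and $d\Omega_{\bar q}$ is nondegenerate. Expand

$$\Omega_{\bar q+y}(v)=\Omega_0(v)+\Omega_1(y,v)+O(|y|^2|v|)$$

with $\Omega_1$ bilinear. Then $d\Omega_{\bar q}(y,v)=\Omega_1(y,v)-\Omega_1(v,y)$.

The restriction of $d\Omega_{\bar q}$ to the hyperplane $\ker\Omega_0$ has rank $2k$. So this hyperplane contains vectors $a_1,b_1,\dots,a_k,b_k$ with $d\Omega_{\bar q}(a_j,b_j)=1$, and with zero pairing between vectors of different indices. Put

$$\psi(\xi)=\sum_j\big[(P_j(\xi)-P_j(0))\,a_j+\xi_j\,b_j\big].$$

The one-form $\Omega_1(\psi,d\psi)$ has differential $\sum_jdP_j\wedge d\xi_j$. Hence

$$\sum_jP_j\,d\xi_j-\Omega_1(\psi,d\psi)=d\chi$$

for a polynomial $\chi$ of degree at most $2\ell$.

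Choose $e$ with $\Omega_0(e)=1$, and set $q^{(s)}=\bar q+s\psi+s^2\chi e$. Since $\Omega_0(d\psi)=0$,

$$(q^{(s)})^*\Omega=s^2\big(d\chi+\Omega_1(\psi,d\psi)\big)+O(s^3)=s^2\sum_jP_j\,d\xi_j+O(s^3)$$

in $C^r(2B)$. ∎

### B.4 Proof of Lemma 4.7

**Step 1: writing $q$ with ridge functions.** Let $D=\binom{k+2\ell}{k}-1$ be the number of multi-indices $\iota$ with $1\le|\iota|\le2\ell$. Monomials are linearly independent, so there are $\bar s_1,\dots,\bar s_D\in\mathbb R^k$ for which the matrix $(\bar s_l^{\,\iota})_{l,\iota}$ is invertible. Put $s_l=t\bar s_l$. In $C^{r+1}(2B)$,

$$\vartheta(\langle s_l,\xi\rangle)=\sum_{1\le|\iota|\le2\ell}\frac{\vartheta^{(|\iota|)}(0)\,t^{|\iota|}}{\iota!}\,\bar s_l^{\,\iota}\,\xi^\iota+O(t^{2\ell+1}).$$

No derivative of $\vartheta$ vanishes at $0$. We can therefore choose coefficients $\alpha_{il}=O(t^{-2\ell})$ such that

$$\tilde q_i(\xi):=q_i(0)+\sum_l\alpha_{il}\,\vartheta(\langle s_l,\xi\rangle)=q_i(\xi)+O(t).$$

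Fix $t$ so small that $\tilde q^*\Omega$ is defined and within $\varepsilon'/2$ of $q^*\Omega$. For $i=0$, put $\alpha_{0l}=0$ and $\tilde q_0=q_0=0$.

**Step 2: the dataset.** Split $\mathbb R^{d_0}$ into four orthogonal subspaces:

- the span of $e_1,\dots,e_k$, which we identify with $\mathbb R^k$;
- the span of orthonormal vectors $e'_1,\dots,e'_D$;
- a subspace of dimension $2k+3$ containing the vectors $v_i$ of Lemma 4.5;
- a plane with basis $e^\flat,e^\sharp$.

The dimensions add up to (5). A common factor in the frequencies only rescales the drift. We therefore compute with $p_0=2$ and all other $p_i=1$, and put $\tilde v_i=v_i/\sqrt{p_i}$. For small $\tau_1,\tau_2>0$, take the following inputs.

| Role | Input $(\theta,y)$ | Range |
|---|---|---|
| pins | $(\theta_a,\ \tau_1e_j)$ | $j\le k$, $a\ne1$ |
| pins | $(\theta_a,\ e'_l)$ | $l\le D$, $a\ne2$ |
| pins | $(\theta_a,\ \tilde v_i)$ | $i\in I$, $a\ne1$ |
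| gates | $(\bar h,\ s_l+e'_l/\tau_1)$ | $l\le D$ |
| core | $\big(\gamma(q_i(0)),\ \sum_l\alpha_{il}e'_l/\tau_1+\tilde v_i/\tau_2\big)$ | $i\in I$ |
| padding | $(\theta_a,e^\flat)$ | all $a$ |
| padding | $(\theta_1,2e^\sharp)$ and $(\theta_a,e^\sharp)$ | $a\neq1$ |

There are $m'd_0-k$ inputs. Core input $0$ carries the conflicting labels.

The span of the padding inputs contains $(\theta_1-\theta_2,0)$ and $(\theta_1-2\theta_2,0)$, hence $(\theta_1,0)$ and $(\theta_2,0)$. Together with the pins $(\theta_2,\tau_1e_j)$, this gives claim 3.

**Step 3: the interpolants.** Set $Ye^\flat=Ye^\sharp=0$, which fits the padding. Write

$$Ye_j=A_j,\qquad Ye'_l=\tau_1U_l,\qquad Y\tilde v_i=\tau_2Z_i,\qquad A_j,U_l,Z_i\in\mathcal S .$$

We solve the interpolation equations together with $\langle\beta_1,A_j\rangle=\xi_j$:

$$\frac{g(\theta_a+\tau_1A_j)-g(\theta_a)}{\tau_1}=0\ \ (a\ne1),\qquad \langle\beta_1,A_j\rangle=\xi_j,$$

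$$\frac{g(\theta_a+\tau_1U_l)-g(\theta_a)}{\tau_1}=0\ \ (a\ne2),\qquad g\Big(\bar h+\sum_js_{lj}A_j+U_l\Big)=g(\bar h),$$

$$\frac{g(\theta_a+\tau_2Z_i)-g(\theta_a)}{\tau_2}=0\ \ (a\ne1),\qquad g\Big(\gamma(q_i(0))+\sum_l\alpha_{il}U_l+Z_i\Big)=g(\bar h).$$

The quotients extend smoothly to $\tau_1=0$ and $\tau_2=0$, where they become inner products with $\beta_a$. At $\tau_1=\tau_2=0$ the system has the solution

$$A_j=\xi_jn_1,\qquad U_l=\vartheta(\langle s_l,\xi\rangle)\,n_2,\qquad Z_i=\big[\vartheta^{-1}(\tilde q_i(\xi))-\vartheta^{-1}(q_i(0))\big]n_1 .$$

For this solution, the argument of $g$ on core example $i$ is exactly $\gamma(\tilde q_i(\xi))$.

The Jacobian in $(A,U,Z)$ is block triangular. Its diagonal blocks have rows

$$\{\beta_a\}_{a\le m'},\qquad \{\beta_a\}_{a\ne2}\cup\{N(\cdot)\},\qquad \{\beta_a\}_{a\ne1}\cup\{N(\cdot)\}. \tag{7}$$

These are bases of $\mathcal S$, because $\langle N,n_2\rangle\neq0$ and $\langle N,n_1\rangle\ne0$. By the implicit function theorem and compactness of $2B$, the solution extends smoothly to all small $(\tau_1,\tau_2)$. By local uniqueness it vanishes at $\xi=0$. Claim 1 follows for small $\tau_1,\tau_2$.

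**Step 4: the drift.** The gradient of the example $(\theta,y)$ is $\nabla g(\theta+Yy)\,y^\top$. Fix a small $\tau_1>0$ and multiply the core gradients by $\tau_2$. The resulting family is smooth up to $\tau_2=0$. There, the member for core example $i$ is $\nabla g(h_i)\tilde v_i^\top$, where $h_i$ is its preactivation.

This family is independent at $\tau_2=0$. To see this, let $Y'$ have columns in $\mathcal S$, be orthogonal to the whole family, and satisfy $\langle\beta_1,Y'e_j\rangle=0$ for all $j$. The blocks (7) remain invertible for small $\tau_1$. They give in turn $Y'e_j=0$, $Y'e'_l=0$ and $Y'\tilde v_i=0$. The padding gives $Y'e^\flat=Y'e^\sharp=0$. Hence the family has an orthogonal complement of dimension at most $k$ in a space of dimension $m'd_0$. Its $m'd_0-k$ members are therefore independent.

It follows that $Y(\xi)$ is regular for small $\tau_2>0$. By homogeneity of (3) and Lemma 3.3, as $\tau_2\to0$, the drift form multiplied by $\tau_2^2$ converges in $C^r$ to

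$$\omega\big[(\nabla g(h_i)\,v_i^\top)_{i\in I}\big].$$

As $\tau_1\to0$, we have $h_i\to\gamma(\tilde q_i)$ with all derivatives, so this form converges to $\tilde q^*\Omega$. Choosing first $\tau_1$ and then $\tau_2$ proves claim 2. ∎

## C Proofs of Theorems 4.2 and 4.3

**Case (A).** All gradients of $g(\cdot\,;\varphi^*)$ are multiples of one vector $\beta$. Let $I_0$ be the set of examples with $\nabla_hg(W^*z_i;\varphi^*)=0$. Their gradients are independent and have only a $\varphi$-component.

Consider the linear map on the tangent space of $\Gamma$ at $x^*$ given by

$$(W',\varphi')\longmapsto\big(\varphi',\ (\langle\beta,W'z_i\rangle)_{i\in I_0}\big).$$

The component $\varphi'$ satisfies $|I_0|$ independent linear equations. So this map has rank at most $(\nu-|I_0|)+|I_0|=\nu$.

On its kernel $\varphi'=0$, and tangency gives $\langle\beta,W'z_i\rangle=0$ for $i\notin I_0$ as well. Thus $\langle\beta,W'z\rangle=0$ for every $z$ in the span of the inputs, and $du$ vanishes on the kernel. Hence $du$ has rank at most $\nu$.

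**Case (B), frozen head.** Since $\langle\nabla g(\theta_1),n_1\rangle=1$, we can choose $\rho_0$ such that $\langle\nabla g(\theta_1+tn_1),n_1\rangle\ge2/3$ for $|t|\le2\rho_0$. Take the test inputs $(\theta_1,\rho e_j)$, and define

$$\Psi_j(\xi)=\rho^{-1}\big[g(\theta_1+\rho\xi_jn_1)-g(\theta_1)\big].$$

For $\rho\le\rho_0$, the map $\Psi$ embeds $2B$, and the image of the interior contains the open ball of radius $4/3$.

Choose $\varepsilon_1<\varepsilon/2$ so small that every field within $\varepsilon_1$ of $F$ in $C^r(B)$ points inward on $\partial B$, and has flow within $\varepsilon/2$ of $\phi^F$ up to time $T$. Then make three choices in order.

1. Choose a polynomial field $P$ close to $(\partial\Psi)^{-1}F\circ\Psi$ in $C^r(2B)$. Its degree $\ell$ determines $d_0$ through (5). As $\rho\to0$, $\Psi$ tends to the identity with all derivatives. So for polynomial $F$ and small $\rho$ we may take $P=F$.
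2. Apply Lemma 4.6 to $P$, with $s$ small.
3. Apply Lemma 4.7 to $q^{(s)}$, with $\varepsilon'$ small compared with $s^2$.

Near the disc $\{Y(\xi)\}$, the frozen interpolants are the orthogonal product of this disc and the space of matrices with columns in $\mathcal S^\perp$. Translation in the second factor changes no gradient, so the frozen drift is tangent to the disc.

In the coordinates $\xi$, the induced metric is close to $|n_1|^2$ times the identity, and $u$ is close to $\Psi$. A positive multiple of the drift form is close to $\sum_jP_j\,d\xi_j$. Therefore $u$ maps a closed subdisc $\Delta$ containing $Y=0$ diffeomorphically onto $B$. It pushes a positive multiple of the frozen drift to a field within $\varepsilon_1$ of $F$ in $C^r(B)$. Nothing so far depends on $d$, $W^*$ or $\mathcal D$.

**Case (B), all parameters trained.** Identify $E^\perp$ isometrically with $\mathbb R^{d_0}$. For a large number $\mu$, turn each frozen training or test input $(\theta,y)$ into

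$$z=(W^*)^\dagger\theta+\mu y .$$

This map is linear, so the test inputs lie in the span of the training inputs by claim 3 of Lemma 4.7.

Use the coordinates $Y=\mu W|_{E^\perp}$ and $\pi=(W|_E,\varphi)$, so that $x^*=(0,\pi^*)$. The output on a new input is

$$\hat f(Y,\pi)=g\big(W(W^*)^\dagger\theta+Yy;\ \varphi\big).$$

This function does not depend on $\mu$, and at $\pi=\pi^*$ it is the frozen output. The examples of $\mathcal D$ depend only on $\pi$.

On $\Delta\times\{\pi^*\}$, the $Y$-gradients of the new examples are independent, and so are the $\pi$-gradients of the old ones. Near this set, $\Gamma$ is therefore a manifold that does not depend on $\mu$ in the coordinates $(Y,\pi)$.

In the original coordinates, the gradients divided by $\mu$ are

$$(\partial_Y\hat f,\ \mu^{-1}\partial_\pi\hat f)\ \text{ for new examples},\qquad \mu^{-1}(0,\ \partial_\pi f)\ \text{ for old examples}.$$

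By Lemma 3.3, the drift form $\omega$ satisfies $\mu^{-2}\omega\to\hat\omega$ with all derivatives. Here $\hat\omega$ is the form (3) built from the $Y$-gradients of the new examples. On the slice $\pi=\pi^*$ it is the frozen drift form.

The Euclidean metric is $\mu^{-2}|dY|^2+|d\pi|^2$. So $\tilde V=\mu^{-4}V$ is the tangent field determined by

$$\langle\tilde V_Y,v_Y\rangle+\mu^2\langle\tilde V_\pi,v_\pi\rangle=\mu^{-2}\omega(v)\qquad\text{for all tangent vectors } v . \tag{8}$$

Split the tangent space into $T_0=\{v:v_\pi=0\}$ and its orthogonal complement $T_1$ for the metric $|dY|^2+|d\pi|^2$. These spaces have constant dimension, and they are also orthogonal for the inner product in (8). On $T_1$, the form $|d\pi|^2$ is positive definite. Hence the $T_1$-component of $\tilde V$ is $O(\mu^{-2})$ with all derivatives. The $T_0$-component converges to the field dual to $\hat\omega|_{T_0}$ for the metric $|dY|^2$.

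Thus $\tilde V$ converges, in a neighborhood of $\Delta\times\{\pi^*\}$ in $\Gamma$, to a field that equals the frozen drift on the disc. The disc is compact and forward invariant for the limit field, and $u$ does not depend on $\mu$. By continuous dependence of solutions on the vector field, Definition 4.1 holds for large $\mu$. ∎

**Proof of Theorem 4.3.** Suppose the gradients of $\mathcal D$ span all directions of $\pi$. Then $\pi=\pi^*$ on $\Gamma$ near the disc. Also $\mathcal S=\mathbb R^m$, since otherwise a change of $W|_E$ with columns in $\mathcal S^\perp$ would be orthogonal to all these gradients. So $\dim\Gamma=k$.

The convergence of $\tilde V$ just proved is now convergence in $C^r$ of vector fields tangent to the disc. For large $\mu$ this gives the stated bound. The field points inward on the boundary, so $\Delta$ is forward invariant.

Finally, let $x^*$ be identifiable. A first-order change of $\pi$ has the same effect on the output at $z$ as at the projection of $z$ onto $E$. So no nonzero change of $\pi$ is orthogonal to $\nabla f(z;x^*)$ for all $z\in E$. These gradients therefore span the space of $\pi$. Choose inputs whose gradients form a basis, and label them by $f(\cdot\,;x^*)$. ∎

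## D Remaining Proofs

**Identifiability of two-layer networks.** Suppose that, for all $z$,

$$\sum_j\big[a_j'\,\sigma(h_j)+a_j\,\sigma'(h_j)\langle w_j',z\rangle\big]=0,\qquad h=Wz .$$

The coordinates $h_j$ vary independently, and $\sigma'$ is not constant. Varying $z$ in $\ker W$ therefore shows that $\langle w_j',z\rangle=\sum_lA_{jl}h_l$ for some matrix $A$.

For $j\ne l$, applying $\partial_j\partial_l$ gives $a_jA_{jl}\sigma''(h_j)+a_lA_{lj}\sigma''(h_l)=0$. Since $\sigma''$ is not constant, $A$ is diagonal. Each function $a_j'\sigma(t)+a_jA_{jj}\,t\sigma'(t)$ is then constant. Comparing two nonzero Taylor coefficients of $\sigma$ of positive degree gives $a_j'=A_{jj}=0$. ∎

**Proof of Corollary 5.1.** For the first claim, take $k=2$, $w=u-(1/4,0)$ and

$$F(u)=(1-16|w|^2)\,w+(-w_2,w_1).$$

On $\partial B$ we have $|w|\ge3/4$ and $\langle w,u\rangle\ge3/4$, so $\langle F,u\rangle\le-6+1/4<0$. The circle $|w|=1/4$ is a hyperbolic attracting cycle through $0$ and $(1/2,0)$. Under small $C^1$ perturbations this cycle persists, and its basin still contains $0$. Apply Theorem 4.3 with $\rho=\rho_0$.

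For the second claim, recall that the Lorenz field points inward on a large ellipsoid. After an affine change of coordinates it is a target field with $k=3$ and $\ell=2$. Its attractor is robust under small smooth perturbations (Tucker, 2002). Formula (5) gives $d_0=35+13=48$. ∎

**Proof of Theorem 5.2.** The case of equal variances follows from (4). Assume now that $c_1\ne c_2$.

The form $\omega=\omega[(\sqrt{p_i}\nabla f_i)_i]$ is defined wherever the gradients are independent, and it does not involve the labels. At such a point, $d\omega$ vanishes on the level set of $(f_i)_i$ exactly when

$$\Upsilon:=d\omega\wedge df_1\wedge\dots\wedge df_n=0 .$$

After multiplication by a power of the determinant of $S\mapsto KS+SK$, the coefficients of $\Upsilon$ are analytic in $(z_1,\dots,z_n,x)$ on the whole space. We show that they do not all vanish identically.

Fix $\varphi$ for which the head is not single-index, and take $\gamma$ and $N$ from Lemma 4.4. Let $z_2=\mu(e_1+e_2)$ and $z_i=\mu e_i$ for $i\ne2$. The inputs are independent, so there is a two-parameter family of matrices $W$ with

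$$Wz_1=\gamma(q_1),\qquad Wz_2=\gamma(q_2),\qquad Wz_i=\bar h\ \ (i\ge3).$$

This family lies in a level set of $(f_i)_i$.

As $\mu\to\infty$, the $\varphi$-components of the gradients become negligible. The matrix $\mu^{-2}K$ tends to a positive definite matrix $\bar K$ that is diagonal apart from the block

$$\bar K_{il}=G_{il}\langle N(q_i),N(q_l)\rangle,\qquad i,l\in\{1,2\}.$$

Here $G$ is a constant matrix with $G_{12}\ne0$. For this block, the symmetry of $\bar K^{-1}M$ and the identity $M+M^\top=C$ give

$$M_{12}-M_{21}=\frac{(c_2-c_1)\bar K_{12}}{\bar K_{11}+\bar K_{22}} .$$

Put $Q=\bar K_{12}^2$ and $Z=\bar K_{11}+\bar K_{22}$. On the family, $\mu^{-2}\omega$ converges in $C^1$ to an exact form plus

$$-\frac{c_2-c_1}{4}\cdot\frac{\partial_1Q\,dq_1-\partial_2Q\,dq_2}{Z}.$$

At $q=0$ we have

$$\partial_1Q=\partial_2Q=2G_{12}^2|N|^2\langle N,N'\rangle,\qquad \partial_1\partial_2Q=2G_{12}^2\big(\langle N,N'\rangle^2+|N|^2|N'|^2\big),$$

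and $\partial_1Z+\partial_2Z=2Z\langle N,N'\rangle/|N|^2$. Hence

$$\partial_2\Big(\frac{\partial_1Q}{Z}\Big)+\partial_1\Big(\frac{\partial_2Q}{Z}\Big)=\frac{4G_{12}^2\,|N'(0)|^2}{G_{11}+G_{22}}\ne0 .$$

So $\Upsilon\neq0$ at this point for large $\mu$.

By analyticity, the zero set of $\Upsilon$ is null. By Fubini's theorem, it is null in $x$ for almost all inputs. The map $x\mapsto(f_i(x))_i$ is a submersion where the gradients are independent. By the coarea formula, for almost all labels the zero set is therefore null within $\Gamma$. For such data, every nonempty open subset of $\Gamma$ contains a point where $d\omega|_\Gamma\ne0$. By Lemma 3.2, $V$ is not a gradient on that subset. ∎
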